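\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Polynomial-Time Operation of a Quantum Switch with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quantum switch that shares $M$ memories among $N$ clients over unreliable links. For i.i.d.\ arrivals with slack $\epsilon$, the known policy MEW guarantees an average backlog of at most $N^2/\epsilon$, but needs exponential time per slot. We give a throughput optimal policy that needs polynomial time per slot, for requests of any size and any known link probabilities. Its long-run backlog is at most $M/(2\epsilon)$, the best possible order in the worst case. Its warm-up is exponential, and so is its storage when requests involve more than two clients.

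We then study what is possible without a warm-up, for bipartite requests and a common link probability $p$. For $p\le1/2$, a polynomial-time policy supports any fraction of the capacity region below $2p-2p^2+p^3$. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no fraction above $2p/(1+p)$ can be supported in polynomial time with polynomial backlog at every horizon. For sufficiently small $p$, we attain every fraction below this threshold.
\end{abstract}

\section{Introduction}

Large quantum computations may have to be spread over many small processors. A quantum switch links such processors in two stages. It establishes link-level entanglements (LLEs) with individual clients, and it then measures its own qubits to entangle the clients with each other. Each LLE attempt occupies a quantum memory and may fail. A switch with few memories must therefore commit them before it knows which attempts will succeed.

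Promponas, Valls, and Tassiulas \cite{PVT23} formulated this problem and characterized its capacity region. Their main theorem states that Maximum Expected Weight (MEW), a policy of max-weight type \cite{TE92}, keeps the average backlog at most $N^2/\epsilon$. In each slot, MEW ranges over $\binom NM2^M$ combinations of an allocation and a link outcome. Both \cite{PVT23} and its journal version \cite{PVGT24} obtain polynomial time when requests are bipartite and attempts never fail. More recently, Srikant \cite{Sri26} gave polynomial-time policies for a fraction of the capacity region in a model with buffered LLEs, and \cite{MBU26} studied shared memories under an age objective.

Related ideas exist for classical networks. Computation can be spread over many slots at the price of delay \cite{Tas98,ESP05,YPC08}, and some such price is unavoidable in general wireless networks under complexity assumptions \cite{STT11}. One can also schedule according to a learned rate vector \cite{SYL24}, although that work assumes static connectivity and decomposes a rate vector in every slot. In sum, we know of no throughput optimal policy for the general model of \cite{PVT23} that combines polynomial time per slot with a polynomial long-run backlog.

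Our contributions are the following.
\begin{itemize}
\item We improve the main theorem of \cite{PVT23} for all request sizes and link probabilities (Section~\ref{sec:mes}). The time per slot becomes polynomial, and the long-run bound becomes $\lambda_r(1-\lambda_r)/\epsilon$ for each queue with arrival rate $\lambda_r$. This is exactly tight in the worst case, and the total is at most $M/(2\epsilon)$. The costs are an exponential warm-up and, for requests with more than two clients, exponential storage.
\item For bipartite requests and a common link probability $p\le1/2$, we give a polynomial-time policy without warm-up (Section~\ref{sec:ssa}). It supports every fraction of the capacity region below $2p-2p^2+p^3$. If $p\le5\cdot10^{-6}$, it supports every fraction below $2p/(1+p)$.
\item Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that no polynomial-time policy exceeds $2p/(1+p)$ with polynomial backlog at every horizon (Section~\ref{sec:limit}). Under these assumptions, a superpolynomial warm-up in the first result is necessary.
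\end{itemize}
Section~\ref{sec:num} compares the guarantees numerically. The proofs are in the Appendix.

\section{Switch Model \& Capacity Region}

\subsection{Model overview}

We use the model of \cite{PVT23}. There are $N$ clients, $2\le M\le N$ memories, and $R$ request types. Type $r$ involves a set $\Omega(r)$ of at least two clients, and is \emph{bipartite} if $|\Omega(r)|=2$.

In slot $t$, the switch gives memories to a set $S$ of at most $M$ clients. Each $n\in S$ independently obtains an LLE with a known rational probability $p_n>0$, in which case we call it \emph{live}. LLEs expire at the end of the slot. After seeing the live set, the switch picks $b(t)\in\{0,1\}^R$ such that the sets $\Omega(r)$ with $b_r(t)=1$ are disjoint and contain only live clients. The queues start at $Q(1)=0$ and obey
\[
Q(t+1)=[Q(t)-b(t)]^++A(t).
\]
The arrival vectors $A(t)\in\{0,1\}^R$ are i.i.d., independent of the links, and revealed after $b(t)$ is chosen. Their coordinates may be dependent, and their mean $\lambda$ is unknown to the switch.

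\subsection{Rules, capacity, and computation}

A \emph{rule} consists of an allocation $S$ and a possibly randomized map from live sets to admissible service vectors. Its \emph{rate} is its expected service vector. The capacity region $\Lambda$ of \cite{PVT23} is the convex hull of all rates. It is a polytope that is downward closed in $\mathbb R^R_+$.

Write $\sigma^2=\sum_r\lambda_r(1-\lambda_r)$. Every request consumes at least two LLEs, so
\begin{equation}\label{eq:sigma}
\sigma^2\le\sum_r\lambda_r\le\frac M2\max_np_n\qquad\text{for }\lambda\in\Lambda.
\end{equation}

Let $L$ be the bit length of the description of the switch, and let $C=\binom NM2^M$. We count bit operations on a random-access machine. Separately, a \emph{counter operation} in slot $t$ is an addition, comparison, or uniform random draw of integers with $\poly(L)+\log_2t$ bits. Recording the queue lengths already takes such operations.

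\section{Throughput Optimality in Polynomial Time}
\label{sec:mes}

\subsection{MES: Maximizing the empirical slack}

\emph{Maximum Empirical Slack} (MES, Algorithm~\ref{al:mes}) operates from a \emph{plan}, which is a probability distribution on at most $R+1$ rules. Meanwhile, it computes the next plan in the background. It combines rate learning \cite{SYL24} and infrequent recomputation \cite{YPC08} with the ellipsoid method \cite{GLS}. A plan mixes whole rules, so it can be executed whichever links fail.

\begin{algorithm}[t]
\small
\caption{(MES with parameter $T$)}\label{al:mes}
\begin{algorithmic}[1]
\STATE \textbf{Set:} $t_j=2^jT$ for $j\ge0$. The initial plan is to idle.
\FOR{$t=1,2,\dots$}
\STATE \textbf{(S1) Allocation:} Draw a rule from the current plan and assign the memories accordingly.
\STATE \textbf{(S2) Service:} Attempt the LLEs and apply the rule to the live set.
\STATE \textbf{(S3) Planning:} If $t_j<t\le t_{j+1}$, let $\hat\lambda$ be the average of $A(1),\dots,A(t_j)$. Carry out a $1/t_j$ share of the computation of a plan whose rate $\mu$ solves
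\begin{equation}\label{eq:lp}
\max\{s\ge-1:\ \mu\in\Lambda,\ \mu\ge\hat\lambda+s\one\}.
\end{equation}
\STATE \textbf{(S4) Update:} Record the arrivals. If $t=t_{j+1}$, adopt the new plan.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider any switch and any integer $1\le T\le C$. In each slot, MES uses $(C/T)\poly(L)$ bit operations and $O(R)$ counter operations. It stores $2^M\poly(L,\log t)$ bits, or $\poly(L,\log t)$ bits if all requests are bipartite.

If $\lambda+\epsilon\one\in\Lambda$ for some $\epsilon>0$, then every type $r$ satisfies
\begin{align}
\limsup_{t\to\infty}\E[Q_r(t)]&\le\frac{\lambda_r(1-\lambda_r)}{\epsilon},\label{eq:long}\\
\sup_{t\ge1}\E[Q_r(t)]&\le2T+\frac{17\ln(2eR)}{\epsilon}.\label{eq:unif}
\end{align}
In particular, MES with $T=C$ is throughput optimal, takes polynomial time per slot, and has long-run average backlog at most $\sigma^2/\epsilon\le M/(2\epsilon)$.
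\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:main}.
\end{IEEEproof}

No policy improves on \eqref{eq:long} for all switches. Take $\lfloor M/2\rfloor$ disjoint pairs as the request types, with $p_n=p$ and $\lambda_r=p^2-\epsilon$. The best a policy can do is to serve a pair whenever both attempts succeed. By \eqref{eq:geo} below, the mean queue length then tends to $\lambda_r(1-\lambda_r)/\epsilon$. For fixed $p<1$ and small $\epsilon$, the total has order $M/\epsilon$.

\subsection{MES scalability}

A sharper drift calculation (Section~\ref{pf:drift}) gives the total $\sigma^2/\epsilon$ for MEW as well. The point of Theorem~\ref{th:main} is that this bound survives the reduction to polynomial time. The saving is paid for by the term $2T$ in \eqref{eq:unif}, which is independent of $\epsilon$ and disappears in the long run. That term is exponential when $T=C$, so we next ask when it can be avoided.

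Call a policy \emph{$\alpha$-efficient} on a class of switches if there is a polynomial $\pi$ with the following two properties. First, a randomized algorithm that is given the switch description executes the first $t$ slots, including any preprocessing, in time $\pi(L,t)$. Second, whenever $\lambda+\epsilon\one\in\alpha\Lambda$,
\[
\overline Q(t):=\frac1t\sum_{s=1}^t\sum_r\E[Q_r(s)]\le\pi(L,1/\epsilon)\quad\text{for all }t.
\]

\section{Efficient Scheduling for Bipartite Requests and Unreliable LLEs}
\label{sec:ssa}

In this section, the request types are the edges of a graph $G$ on the clients. For weights $w\ge0$, let $F_w(S)$ be the expected maximum weight of a matching on the live clients of $S$. Then
\[
F_w^*:=\max_{|S|\le M}F_w(S)=\max_{y\in\Lambda}\langle w,y\rangle .
\]
Among parallel edges only the heaviest matters, so we treat $G$ as simple.

\subsection{Motivation: Matchings waste LLEs}

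The policy MEW2 of \cite{PVT23} commits to a matching with at most $M/2$ edges. If it is run with $p_n=p<1$, it serves at most $p^2M/2$ requests per slot on average. On a complete graph, at least $(pM-1)/2$ is achievable. Hence MEW2 cannot guarantee a fraction of $\Lambda$ above $p$.

A client with two possible partners is less likely to waste its LLE. We therefore use \emph{2-matchings}, which are sets of distinct edges forming vertex-disjoint paths and cycles.

\subsection{Sparse Subgraph Allocation (SSA)}

SSA (Algorithm~\ref{al:ssa}) has an accuracy parameter $\eta\in(0,1)$ and two alternative routines. The \emph{2-matching routine} finds a nearly heaviest 2-matching on at most $M$ clients, for the weights $Q_{uv}(t)p_up_v$. The \emph{trail routine}, described in Section~\ref{pf:trail}, greedily adds short trails that may share clients.

\begin{algorithm}[t]
\small
\caption{(SSA)}\label{al:ssa}
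\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE \textbf{(S1) Allocation:} Run the chosen routine with $w=Q(t)$ to obtain a subgraph $H$. Give memories to its clients.
\STATE \textbf{(S2) Service:} Attempt the LLEs. Serve a matching of maximum $Q(t)$-weight on the live clients.
\STATE \textbf{(S3) Update:} Add the arrivals to the queues.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ssa}
Suppose that all requests are bipartite. In each case below, SSA ensures $\overline Q(t)\le\sigma^2/\epsilon$ for all $t$ whenever $\lambda+\epsilon\one\in\alpha\Lambda$.

(a) All $p_n$ lie in $[p,\bar p]$ with $\bar p\le1/2$, the 2-matching routine is used, and
\[
\alpha=(1-\eta)\,2p\,(1-\bar p+\bar p^2/2).
\]
The time per slot is $\poly(L,1/\eta,\log t)$.

(b) All $p_n$ equal $p\le5\cdot10^{-6}$, the trail routine is used, and
\[
\alpha=(1-\eta)\frac{2p}{1+p}.
\]
The time per slot is $\poly(L,\log t)$ for each fixed $\eta$.
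\end{theorem}
\begin{IEEEproof}
See Sections~\ref{pf:drift}--\ref{pf:trail}.
\end{IEEEproof}

\subsection{The limit of efficient policies}
\label{sec:limit}

The expansion of a vertex set in a regular graph is the probability that a random-walk step from a uniform member leaves the set. SSEH \cite{RS10} is the following unproved hypothesis. For every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to tell whether some set of density $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

\begin{theorem}\label{th:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a rational $p\in(0,1)$ and $\alpha>2p/(1+p)$. No policy is $\alpha$-efficient on the switches with bipartite requests and $p_n\equiv p$. This holds even if all arrival rates are equal and known.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:hard}.
\end{IEEEproof}

Hardness of maximizing $F_w$ would not suffice here, because a policy need not solve that problem. We need a graph in which almost \emph{every} edge belongs to a good allocation, so that uniform traffic is feasible. A tensor power provides this property. Theorems~\ref{th:ssa} and~\ref{th:hard} together give the following.

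\begin{corollary}
Under the assumptions of Theorem~\ref{th:hard}, let $\alpha(p)$ be the supremum of the $\alpha$ for which an $\alpha$-efficient policy exists on that class. For $p\le1/2$,
\[
2p-2p^2+p^3\le\alpha(p)\le\frac{2p}{1+p}.
\]
For $p\le5\cdot10^{-6}$, the upper bound is an equality.
\end{corollary}

\section{Numerical Comparison}
\label{sec:num}

Table~\ref{tab} evaluates the formulas above as $\eta\to0$; it does not report simulations. The ratio of its last two columns is $1-p^2(1-p)/2$, which is at least $15/16$ for $p\le1/2$.

\begin{table}[h]
\centering
\caption{Fractions of $\Lambda$ for bipartite requests and $p_n\equiv p$}\label{tab}
\begin{tabular}{cccc}
\hline
$p$&MEW2 (at most)&Theorem \ref{th:ssa}(a)&Limit in Theorem \ref{th:hard}\\
\hline
0.10&0.10&0.1810&0.1818\\
0.25&0.25&0.3906&0.4000\\
0.50&0.50&0.6250&0.6667\\
\hline
\end{tabular}
\end{table}

For $N=64$, $M=8$, and $p_n=0.1$, Theorem~\ref{th:main} and \eqref{eq:sigma} replace the bound $4096/\epsilon$ by $0.4/\epsilon$. Here $C\approx10^{12}$, so SSA is preferable whenever the load is within its range.

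\section{Conclusions}

A switch with limited memory can be operated at full throughput, in polynomial time per slot, and with a long-run backlog that is optimal in the worst case. Our policy needs an exponential warm-up and, for requests with more than two clients, exponential storage. For bipartite requests, and under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a superpolynomial warm-up is necessary beyond the fraction $2p/(1+p)$. We proved that this threshold is exact only for small $p$. Its exact value for larger $p$, and for larger requests, remains open.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}
\label{pf:main}

\emph{An optimization oracle.} The rate of a deterministic rule has $\poly(L)$ bits, because its denominators divide the product of the denominators of the $p_n$.

Given $w\in\mathbb Q^R$, the algorithm of Frank and Tardos \cite{FT87} finds in polynomial time an integer vector $\bar w$ with $\poly(R)$ bits such that $\langle w,z\rangle$ and $\langle\bar w,z\rangle$ have the same sign for all $z\in\{-1,0,1\}^R$. Thus $w$ and $\bar w$ have the same optimal service vectors on every live set.

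For each allocation $S$ of size $M$, we tabulate an optimal service vector for all $K\subseteq S$ by the recursion
\[
\nu(K)=\max\Big\{0,\max_{r:\,\Omega(r)\subseteq K}\big(\bar w_r+\nu(K\setminus\Omega(r))\big)\Big\}.
\]
We compute the rate $y$ of this rule, and keep the allocation with the largest $\langle w,y\rangle$. This maximizes $\langle w,\cdot\rangle$ over $\Lambda$ in $C$ times polynomial time. The resulting rule is executed by one table lookup. For bipartite requests, we store only $(S,\bar w)$ and replace each lookup by a deterministic polynomial-time weighted matching algorithm \cite{Edm65}.

\emph{Computing a plan.} For a rational polytope with a known bound on the bit length of its vertices, linear optimization and separation reduce to each other in deterministic oracle-polynomial time \cite[Lemma 6.2.4, Theorem 6.4.9]{GLS}. Hence we can separate over $\Lambda$, and so solve \eqref{eq:lp}, with $\poly(L,\log t_j)$ oracle calls. Let $\mu$ be the solution.

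Run the separation algorithm once more, on $\mu$, and record the rules that the oracle returns. Let $\Lambda'\subseteq\Lambda$ be the convex hull of their rates and $0$. It obeys the same bound on bit lengths, and every oracle answer is also correct for $\Lambda'$. The same run is therefore valid for $\Lambda'$, which proves $\mu\in\Lambda'$.

Now solve \eqref{eq:lp} over $\Lambda'$ as an explicit linear program in the mixing probabilities. A basic optimal solution uses at most $R+1$ rules. By Cramer's rule, its probabilities have a common denominator with $\poly(L)+\log_2t_j$ bits. Drawing a rule thus takes $O(R)$ counter operations.

The whole computation takes $C\poly(L,\log t_j)$ bit operations and respects the stated storage bounds. It is spread over $2^jT$ slots, and $\log_2t_j\le j+2N$. The work per slot is therefore $(C/T)\poly(L)$, uniformly in $j$.

\emph{Backlog.} Consider first a single queue with independent Bernoulli arrivals and services, of means $a<s$. It is a birth--death chain. In steady state it is nonempty with probability $a/s$, and is then geometric with mean $s(1-a)/(s-a)$. Started empty, its mean increases to
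\begin{equation}\label{eq:geo}
a(1-a)/(s-a).
\end{equation}

Let $\mu(t)$ be the rate of the plan used in slot $t$. For $t>2T$, its estimate $\hat\lambda$ averages at least $t/4$ slots. Put $\xi(t)=\|\hat\lambda-\lambda\|_\infty$. The pair $(\lambda+\epsilon\one,\epsilon-\xi(t))$ is feasible in \eqref{eq:lp}, so
\[
\mu_r(t)\ge\lambda_r+\epsilon-2\xi(t).
\]
Hoeffding's inequality gives $\Pr[2\xi(t)>u]\le2Re^{-tu^2/8}$.

Fix $r$ and $\delta\in(0,\epsilon)$. Plans depend only on the arrivals. We may therefore write $b_r(t)=\one\{U(t)\le\mu_r(t)\}$, with i.i.d.\ uniform $U(t)$ independent of all arrivals. Let $b'(t)=\one\{U(t)\le\lambda_r+\epsilon-\delta\}$, and let $Q'$ be the initially empty queue with arrivals $A_r$ and services $b'$. By induction,
\[
Q_r(t)\le Q'(t)+Z,\qquad Z:=\sum_{s\ge1}[b'(s)-b_r(s)]^+ .
\]
Furthermore,
\begin{align*}
\E Z&\le2T+\sum_{t>2T}\E[2\xi(t)-\delta]^+\\
&\le2T+\int_\delta^\infty\sum_{t\ge1}\min\{1,2Re^{-tu^2/8}\}\,du\\
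&\le2T+8\ln(2eR)/\delta .
\end{align*}
Taking $\delta=\epsilon/2$ and using \eqref{eq:geo} proves \eqref{eq:unif}.

For every $\delta$, the variable $Z$ is almost surely finite, so eventually $b_r\ge b'$. From then on $[Q_r-Q']^+$ never increases. If positive, it decreases whenever $Q'=0$ and $b'=1$, which happens infinitely often. It thus tends to zero almost surely, and also in mean because $Z$ dominates it. Hence $\limsup_t\E Q_r(t)\le\lambda_r(1-\lambda_r)/(\epsilon-\delta)$. Letting $\delta\to0$ proves \eqref{eq:long}.

\subsection{Proof of Theorem \ref{th:ssa}: The drift}
\label{pf:drift}

The next two subsections show that each routine returns a set $S$ with
\begin{equation}\label{eq:apx}
\E F_w(S)\ge\alpha F^*_w\qquad\text{for all }w\ge0 .
\end{equation}
The theorem then follows from a standard calculation (cf.\ \cite{LMNM01}). Let $d(t)=\min\{b(t),Q(t)\}$ be the departures, so that $\langle Q,d\rangle=\langle Q,b\rangle$. By \eqref{eq:apx} and $\lambda+\epsilon\one\in\alpha\Lambda$,
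\begin{align*}
&\E\|Q(t+1)\|^2-\E\|Q(t)\|^2\\
&\quad\le\sum_r\big(-2\epsilon\,\E Q_r(t)+\lambda_r+(1-2\lambda_r)\E d_r(t)\big).
\end{align*}
Here $\lambda_r\le1/4$, and $\sum_{s\le t}\E d_r(s)\le t\lambda_r$. Summing over slots gives $2\epsilon t\,\overline Q(t)\le2t\sigma^2$.

The displayed inequality also holds for MEW on any switch, with $\alpha=1$. Its departure rates converge to $\lambda$, which gives the long-run bound $\sigma^2/\epsilon$ mentioned in Section~\ref{sec:mes}.

\subsection{Proof of Theorem \ref{th:ssa}(a)}

\emph{Thinning.} Suppose that a rule has rate $y$ under probabilities $(p_n)$, and that $p'_n\le p_n$. Then some rule with the same allocation has rates $y_{uv}p'_up'_v/(p_up_v)$ under $(p'_n)$. Indeed, pretend that each failed client is live, independently with probability $(p_n-p'_n)/(1-p'_n)$. Apply the first rule and keep the edges whose ends are truly live. Given the enlarged live set, its members are truly live independently with probabilities $p'_n/p_n$, which gives the stated rates.

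\begin{lemma}\label{le:upper}
If $p_n\equiv p\le1/2$ and a rule with allocation $S$ has rate $y$, then $x=2y/p$ is a convex combination of 2-matchings of $G[S]$.
\end{lemma}
\begin{IEEEproof}
Work in $G[S]$. Let $E[U]$ and $\partial U$ be the edges with two ends and one end in $U$, respectively. By Edmonds' theorem \cite{Edm65}, \cite[Ch.~30]{Sch03}, the convex hull is described by $0\le x_e\le1$, $x(\partial v)\le2$, and
\[
x(E[U])+x(I)\le|U|+(|I|-1)/2
\]
for all $U$ and all $I\subseteq\partial U$ of odd size. The first two families hold because $y_e\le p^2$ and $y(\partial v)\le p$.

For the third, let $k_v$ indicate that $v$ is live, and set
\[
Y=\sum_{u\in U}k_u+\sum_{uv\in I}k_uk_v .
\]
Suppose that $a$ edges of $E[U]$ and $b$ edges of $I$ are served. Then $2a+b$ is at most the first sum and $b$ is at most the second. Thus $a+b\le\lfloor Y/2\rfloor$.

Fix $uv\in I$ and condition on all clients other than $u$ and $v$. Modulo two, $Y$ is then a multilinear polynomial containing the term $k_uk_v$. It is therefore odd for at least one value of $(k_u,k_v)$, and each value has probability at least $p^2$. Consequently,
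\begin{align*}
x(E[U])+x(I)&\le(\E Y-p^2)/p\\
&=|U|+p(|I|-1),
\end{align*}
and $p\le1/2$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:lower}
If $p_n\equiv\bar p\le1/2$, the clients of a 2-matching can be served so that each of its edges has rate at least $\bar p^2(1-\bar p+\bar p^2/2)$.
\end{lemma}
\begin{IEEEproof}
A path can be closed into a cycle with one simulated client, so consider an oriented $n$-cycle. In each maximal run of live clients, pair the first with the second, the third with the fourth, and so on. If all clients are live, use a uniformly rotated maximum matching. Each edge has rate
\[
(1-\bar p)\sum_{j=1}^{\lfloor(n-1)/2\rfloor}\bar p^{2j}+\frac{\lfloor n/2\rfloor}{n}\bar p^n=\frac{\bar p^2}{1+\bar p}+\bar p^nc_n .
\]
For odd $n$, $c_n=\frac{n-1}{2n}-\frac{\bar p}{1+\bar p}\ge0$. For even $n$, $c_n=\frac12-\frac1{1+\bar p}<0$. The minimum is at $n=4$ and equals the claimed value.
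\end{IEEEproof}

Put $\hat w_{uv}=w_{uv}p_up_v$. Thin an optimal rule down to $p$ and apply Lemma~\ref{le:upper}. This shows that some 2-matching on at most $M$ clients has $\hat w$-weight at least $2pF^*_w$. Thinning Lemma~\ref{le:lower} from $\bar p$ to $(p_n)$ shows that every 2-matching $H$ satisfies
\[
F_w(V(H))\ge(1-\bar p+\bar p^2/2)\,\hat w(H).
\]
It remains to find a nearly heaviest 2-matching on at most $M$ clients.

Assume $w\ne0$. Round $\hat w$ down to integers $\tilde w$, in units of $\eta\max_e\hat w_e/(2M)$. A feasible solution has at most $M$ edges and any single edge is feasible, so we lose at most a fraction $\eta/2$ of the optimum. Build the following auxiliary graph.
\begin{itemize}
\item Each client has two copies, joined by an \emph{idle} edge of weight $B=1+\sum_e\tilde w_e$.
\item Each $e=uv$ has two adjacent nodes $e_u,e_v$. They are joined to both copies of $u$ and of $v$, respectively. For one fixed end $u$, the edges from $e_u$ to the copies have weight $\tilde w_e$.
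\item A clique of $2N$ dummy nodes is joined to all copies.
\end{itemize}
All other weights are zero.

In a perfect matching, the edges $e$ for which $e_ue_v$ is absent form a 2-matching that avoids the idle clients. Conversely, a 2-matching on at most $M$ clients extends to a perfect matching with exactly $N-M$ idle edges, since the dummies absorb the even number of remaining copies. Thus, for $0\le s<B$, a feasible 2-matching of weight $s$ exists exactly when a perfect matching of weight $B(N-M)+s$ does.

A perfect matching of a prescribed weight can be found, if one exists, in randomized time polynomial in the graph size and the largest integer weight \cite{MVV87}. We try all $s$, with total failure probability at most $\eta/2$. Since $(1-\eta/2)^2\ge1-\eta$, this proves \eqref{eq:apx}.

\subsection{Proof of Theorem \ref{th:ssa}(b)}
\label{pf:trail}

Set $\ell=\lceil10/\eta\rceil$, $\Delta=600$, and $\kappa=2(\Delta+6)p\le1/128$. If $M\le\ell^2$, we maximize $F_w$ by enumeration. Assume from now on that $M>\ell^2$ and $w\ne0$.

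\emph{A lower bound on $F_w$.} Let $H$ be an ordered list of distinct edges with maximum degree at most $\Delta+6$. Call an edge \emph{crowded} if it meets at least two earlier edges. Let $\Phi(H)$ be $w(H)$ minus $\kappa$ times the weight of the crowded edges. We claim that
\begin{equation}\label{eq:phi}
F_w(V(H))\ge c\,\Phi(H),\qquad c=p^2/(1+p).
\end{equation}
Scan the list, and call an edge available if both ends are live and unused. As in contention resolution \cite{EFGT20}, we serve an available edge with a suitable probability, so that its rate is exactly $(1-\kappa)c$ if it is crowded and $c$ otherwise.

This is possible by induction. An uncrowded edge has one end on no earlier edge, so it is available with probability at least $p(p-c)=c$. A crowded edge can be blocked only if one of at most $2(\Delta+6)$ other clients is live. It is therefore available with probability at least $p^2(1-\kappa)$. This proves \eqref{eq:phi}.

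\emph{Scaling.} Let $y$ be the rate of an optimal rule, with an allocation $S^*$ of size $M$, and put $x=2y/p$. Then $x_e\le2p$, $x(\partial v)\le2$, and $\langle w,x\rangle=2F^*_w/p$. Since $F^*_w/\max_ew_e\in[p^2,M]$, one of polynomially many rescalings of $w$ satisfies
\[
M\le\langle w,x\rangle\le(1+1/\ell)M .
\]
We try them all and return the list with the largest $\Phi$ in the original units. By \eqref{eq:phi}, it suffices to obtain $\Phi(H)\ge(1-3/\ell)M$ for the correct scaling.

\emph{The routine.} Call an edge \emph{heavy} if $w_e>4$ and \emph{light} otherwise. Call a client \emph{full} if its degree in $H$ is at least $\Delta$. Start with $H$ empty, and halt as soon as $|V(H)|>M-\ell$.

In the first phase, scan the heavy edges by decreasing weight and append each one that has no full end. Let $H_1$ be the result.

In the second phase, an edge is \emph{usable} if it is light, is not in $H$, and has no full end. A \emph{candidate} is a trail (a walk without repeated edges) of usable edges, with at most $\ell$ visits in total and at most three to any client. A visit is a \emph{repeat} if its client is in $V(H)$ or occurs earlier on the trail. For a candidate $\mathcal T$, let $k$ count its repeats, let $f$ count its other visits, and put $g=w(\mathcal T)-k/8$. While some candidate has $g>0$, append in trail order one that maximizes $g/f$, where $g/0=\infty$.

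For fixed $\ell$ this takes polynomial time. It uses at most $M$ clients and keeps all degrees at most $\Delta+6$.

\emph{Accounting.} We have $|V(H_1)|\le2|H_1|\le w(H_1)/2$, so $\Phi(H_1)\ge|V(H_1)|+w(H_1)/4$. We are therefore done if the routine halts in the first phase, and we assume that it does not.

An edge of an appended trail can be crowded only if one of its two visits is a repeat. The trail thus raises $\Phi$ by at least $w(\mathcal T)-8\kappa k\ge g+k/16$. If $K$ is the total number of repeats, then
\begin{equation}\label{eq:bank}
\Phi(H)\ge|V(H_1)|+\sum g+B,\quad B:=\frac{w(H_1)}4+\frac K{16}.
\end{equation}

Let $X$ be the sum of $w_ex_e$ over the light edges with no full end. A heavy edge outside $H_1$ has an end with $\Delta$ edges of $H_1$ that are at least as heavy. Hence the heavy edges contribute at most $(2p+4/\Delta)w(H_1)$ to $\langle w,x\rangle$. Also,
\[
\sum_v[\deg_Hv-2]^+\le2|H_1|+2K\le32B .
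\]
So at most $32B/(\Delta-2)$ clients are full, and the light edges at each contribute at most $8$. Therefore
\begin{equation}\label{eq:loss}
M-X\le\Big(8p+\frac{16}{\Delta}+\frac{256}{\Delta-2}\Big)B\le\frac B2 .
\end{equation}

\begin{lemma}\label{le:walk}
At any point in the second phase, let $\rho=\min\{1,X/M\}$ and $\rho'=(1-2/\ell)\rho$. If $\rho\ge1/2$, some candidate has $g>\rho'f$.
\end{lemma}
\begin{IEEEproof}
Give each $v\in S^*$ a circle of length $2$, carrying disjoint arcs of length $x_e$ for the usable edges $e\ni v$. Identify the two arcs of each edge isometrically. A walk enters a circle at a point, and picks its exit uniformly from the half circle centered at the antipode. If the exit is on the arc of an edge, the walk crosses that edge and enters the other circle at the identified point. Otherwise it ends its current trail and starts a new one by entering the same circle at the exit point.

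These moves preserve the uniform distribution on the union of the circles. Start from that distribution and make $\ell$ visits. Each visit is uniform on $S^*$, and each of the $\ell-1$ transitions crosses a usable edge $e$ with probability $x_e/M$. The walk never leaves by the edge on which it entered. Given the past, it leaves by any specified edge with probability at most $2p$.

A \emph{return} is a visit to a client already on the current trail. We split a trail at its second return. We also split it at its first return if the next edge is already on it. A split closes the trail and opens another at the same client, which adds one visit. All resulting trails are candidates.

At a first return, the trail has at most two edges at that client besides the entering one. So a split occurs there with probability at most $4p$. Let $\bar f,\bar k,\bar w$ be the expected totals of $f$, $k$, and weight over the trails. Every return is a repeat, so the expected number of splits is at most $(1/2+4p)\bar k$. Hence
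\[
\bar f\le\ell-(1/2-4p)\bar k .
\]

The light edges of $H$ contribute at most $2\kappa|V(H)\cap S^*|$ to $X$. Moreover, $\bar k\ge\ell|V(H)\cap S^*|/M$. Thus $\bar w\ge(\ell-1)\rho-2\kappa\bar k$. Since $\rho'\ge0.4$,
\[
\bar w-\tfrac18\bar k-\rho'\bar f\ge\rho+\big(0.4(\tfrac12-4p)-\tfrac18-2\kappa\big)\bar k>0 .
\]
Some trail therefore has $g>\rho'f$.
\end{IEEEproof}

The quantity $\rho$ never increases, and we now take its final value. If $\rho<1/2$, then \eqref{eq:bank} and \eqref{eq:loss} give $\Phi(H)\ge B\ge M$. Otherwise, Lemma~\ref{le:walk} shows that every appended trail had $g\ge\rho'f$ and that the routine halted with $|V(H)|>M-\ell$. Then
\[
\Phi(H)\ge\rho'(M-\ell)+(1-\rho)M\ge(1-3/\ell)M ,
\]
as required.

\subsection{Proof of Theorem \ref{th:hard}}
\label{pf:hard}

We use a theorem of Raghavendra, Steurer, and Tulsiani \cite[Theorem 3.5]{RST12}, in the form for regular graphs stated in \cite[Section 2.4]{APW12}. Let $J$ be the symmetric transition matrix of a regular graph on $V$. Norms and inner products in this subsection refer to uniform probability measures. Under SSEH, for every positive integer $q$ and all small $\beta,\gamma>0$, it is NP-hard to distinguish two cases.
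\begin{itemize}
\item \textsc{Yes}: $V$ has a partition into $q$ equal parts, each with expansion at most $2\beta$.
\item \textsc{No}: every set $S$ of density $a$ satisfies $\langle\one_S,J\one_S\rangle\le\Gamma_{1-\beta/2}(a)+\gamma$.
\end{itemize}
Here $\Gamma_\rho(a)$ is the probability that two $\rho$-correlated standard Gaussians both lie below their $a$-quantile. Gaussian hypercontractivity \cite{OD14} gives $\Gamma_\rho(a)\le a^{2/(1+\rho)}$. The \textsc{No} bound is thus at most $a^{1+c}+\gamma$, with $c=\beta/(4-\beta)$.

Write $\alpha^*=2p/(1+p)$. The main step is the following reduction.

\begin{lemma}\label{le:gap}
For every $\delta\in(0,1)$ there are constants $q,\beta,\gamma,\lambda_0>0$ and a randomized polynomial-time map from $J$ to a switch with bipartite requests and $p_n\equiv p$, with the following property. With probability at least $0.9$:
\begin{itemize}
\item in the \textsc{Yes} case, $(1-\delta)\lambda_0\one\in\Lambda$;
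\item in the \textsc{No} case, $R\ge1$ and $\sum_ry_r\le(\alpha^*+\delta)R\lambda_0$ for all $y\in\Lambda$.
\end{itemize}
\end{lemma}

The proof uses standard interpolation and tensorization arguments. It also uses random sparsification, as is common in bounded-degree hardness proofs \cite{Tre01,LM24}.

\begin{IEEEproof}
We choose constants in the order $\eta,\beta,\tau,m,d,q,\gamma,h$. The numbers $\eta,\beta,\gamma$ are sufficiently small and the others are sufficiently large integers, each in terms of $p$, $\delta$, and its predecessors. We take $h$ even.

\emph{Step 1: The switch.} Put $D=md$ and $W=(J^{2\tau})^{\otimes m}$. Create $h$ clients of each type $x\in V^m$, and set
\[
N=h|V|^m,\qquad M=N/q,\qquad\lambda_0=p/(Dq).
\]
We may assume that $q$ divides $|V|$. Join distinct clients of types $x,y$ independently with probability $DW(x,y)/h$. Then delete at most $\sum_v[\deg v-D]^+$ edges to make the maximum degree at most $D$. The result is the request graph $G$.

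A sum $Y$ of independent indicators with mean at most $a$ satisfies
\begin{equation}\label{eq:excess}
\E[Y-a]^+\le\sqrt{\operatorname{Var}Y}\le\sqrt a .
\end{equation}
Hence $\E R\ge(1-1/h-2/\sqrt D)DN/2$, while always $R\le DN/2$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:R}
R\lambda_0\ge(1-\eta)pM/2 .
\end{equation}

\emph{Step 2: In the \textsc{Yes} case, a few allocations cover almost all edges.} Set to zero the entries of $J$ between different parts. The remaining entries sum to at least $(1-2\beta)|V|$. Repeatedly delete a vertex whose current row sum is below $1/4$. Each deletion lowers the total by at most $1/2$, and the total never exceeds the number of surviving vertices. So at most $4\beta|V|$ vertices are deleted.

Normalize the rows of the surviving matrix to get a stochastic matrix $P$. Entrywise, $P\le4J$. Its column sums $s_z$ are at least $1/4$, by the symmetry of $J$. Define
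\[
K(u,v)=\sum_zP(u,z)P(v,z)/s_z ,
\]
extended by zero to the deleted vertices. This matrix is symmetric, is stochastic on the survivors, and vanishes between parts. It satisfies $K\le64J^2$ entrywise.

Let $\phi=K^\tau/J^{2\tau}$ entrywise, with $0/0=0$, so that $0\le\phi\le64^\tau$. For uniform $x$ and $y\sim W(x,\cdot)$, the variables $\phi_j=\phi(x_j,y_j)$ are i.i.d. Their mean is in $[1-4\beta,1]$ and their variance is at most $64^\tau$. Therefore
\begin{equation}\label{eq:lln}
\E\Big[1-\frac1m\sum_j\phi_j\Big]^+\le4\beta+\frac{8^\tau}{\sqrt m}.
\end{equation}

For the analysis only, give each sampled edge color $j$ with probability $\phi_j/\max\{m,\sum_i\phi_i\}$, independently across edges. With the remaining probability, leave it uncolored. The expected number of uncolored edges is at most $DN/2$ times the bound in \eqref{eq:lln}.

Each client has expected degree at most $D/m=d$ in each color. By \eqref{eq:excess}, uncoloring at most $mN\sqrt d=DN/\sqrt d$ further edges in expectation makes all these degrees at most $d$. With probability at least $0.99$, at most $\eta DN$ edges are then uncolored.

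An edge of color $j$ joins types whose $j$th coordinates lie in the same part. The colored edges of $G$ thus split into $mq$ \emph{pieces}, each with at most $M$ clients and maximum degree at most $d$.

\emph{Step 3: Serving the cover.} Allocate the memories to one piece. Keep an edge of the piece if both ends are live and each has at most $pd+d^{2/3}$ other live neighbors in the piece. By Chebyshev's inequality, an edge is kept with probability at least $p^2(1-2d^{-1/3})$. By Vizing's theorem, the kept edges split into at most $pd+d^{2/3}+2$ matchings. Serving one uniformly at random gives each edge of the piece rate at least $(1-\eta)p/d$. To give all colored edges rate $\lambda_0$, we therefore need a total time share of at most
\[
\frac{mq\,\lambda_0\,d}{(1-\eta)p}=\frac1{1-\eta}.
\]

The uncolored edges of $G$ split into $D+1$ matchings. Cutting these gives at most $D+1+2\eta Dq\le4\eta Dq$ matchings of size at most $M/2$. Each needs a time share $\lambda_0/p^2$, for a total of at most $4\eta/p$. Normalizing the shares proves the \textsc{Yes} claim when $\eta$ is small.

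\emph{Step 4: In the \textsc{No} case, small sets have little weight.} In this step, all functions take values in $[0,1]$. Constants in $O(\cdot)$ depend only on $\beta,\tau,m$, and $o(1)$ tends to zero with $\gamma$, uniformly over instances and functions.

Let $\theta=(1+c)/(2+c)>1/2$. For sets $S,S'$ of densities $a\le a'$, the \textsc{No} bound for their union gives
\[
\langle\one_S,J\one_{S'}\rangle\le\min\{a,(2a')^{1+c}\}+\gamma\le2(aa')^\theta+\gamma .
\]
The last step bounds the minimum by a geometric mean with weights $\theta$ and $1-\theta$.

The set $\{f>s\}$ has density at most $\min\{1,\|f\|_2^2/s^2\}$. Integrating over $s$ gives $\langle\one_S,Jf\rangle\le O(a^\theta\|f\|_2)+\gamma$ for every set $S$ of density $a$. Taking $S=\{Jf>s\}$, we obtain
\[
\Pr[Jf>s]\le\min\{1,O((\|f\|_2/s)^{2+c})\}+2\gamma/s .
\]
Put $u=2+c/2$ and integrate against $us^{u-1}$ on $[0,1]$. This gives $\|Jf\|_u\le O(\|f\|_2)+o(1)$.

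For $k\ge1$, Jensen's inequality gives $(Jf)^k\le J(f^k)$. Hence $\|Jf\|_{ku}\le O(\|f\|_{2k})+o(1)$. Iterating,
\[
\|J^\tau f\|_v\le O(\|f\|_2)+o(1),\qquad v=2(u/2)^\tau .
\]
We choose $\tau$ so that $v\ge16/\eta$.

An inequality of this form passes to a tensor product of two stochastic operators. Apply it in the first variable, and take the $v$-norm in the second. Exchange the two norms by Minkowski's inequality, which is valid since $v\ge2$. Then apply it in the second variable. It therefore holds for $Z=(J^\tau)^{\otimes m}$.

If $\E f\le1/q$, H\"older's inequality now gives
\[
\|Zf\|_2^2=\langle f,Z(Zf)\rangle\le O(q^{-1+1/v}\|Zf\|_2)+o(1).
\]
Thus $\langle f,Wf\rangle=\|Zf\|_2^2\le O(q^{-2+\eta/8})+o(1)$. By the choice of $q$ and then $\gamma$,
\begin{equation}\label{eq:small}
\langle f,Wf\rangle\le q^{-2+\eta/4}/D .
\end{equation}

\emph{Step 5: Every allocation is almost a forest.} Let $U$ be a set of $i\le M$ clients, and let $e(U)$ count the sampled edges inside it. Apply \eqref{eq:small} with $f(x)$ the fraction of the clients of type $x$ that lie in $U$. This gives
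\[
\E e(U)\le\tfrac12DN\langle f,Wf\rangle\le Mq^{-1+\eta/4}.
\]
For $s=i+\lceil\eta M\rceil$, independence of the edges yields
\[
\Pr[e(U)\ge s]\le(\E e(U))^s/s!\le e^Mq^{-(1-\eta/4)s}.
\]
There are at most $N^i/i!\le q^ie^M$ such sets. Except with probability $M(e^2q^{-\eta/2})^M\le0.01$, we conclude that
\begin{equation}\label{eq:sparse}
e(U)\le|U|+\eta M\qquad\text{whenever }|U|\le M .
\end{equation}
The expected number of cycles of length $i$ is at most $ND^i/h$. By the choice of $h$, with probability at least $0.99$ at most $\eta M$ cycles have length at most $1/\eta$.

Fix an allocation $S$ and consider the components of $G[S]$ that contain a cycle. At most $\eta M$ contain a short cycle, and at most $\eta M$ have more than $1/\eta$ clients. Applying \eqref{eq:sparse} to their union shows that deleting at most $3\eta M$ edges turns $G[S]$ into a forest.

\emph{Step 6: Forests have low throughput.} Root a forest on $n$ clients. Working up from the leaves, match each live client to an unmatched live child if it has one. This gives a maximum matching of the live forest. Let $\nu$ be its expected size, and let $a_v$ be the probability that $v$ is live and not matched to a child. Then $\nu=\sum_v(p-a_v)$.

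Whether $v$ is live is independent of the states of its descendants, so $p-a_v\le p\sum_{z\text{ child of }v}a_z$. Summing gives $\nu\le p(pn-\nu)$, that is, $\nu\le np^2/(1+p)$.

Every $y\in\Lambda$ therefore satisfies $\sum_ry_r\le M(p^2/(1+p)+3\eta)$. By \eqref{eq:R}, this is at most $R\lambda_0(\alpha^*+6\eta/p)/(1-\eta)$, which proves the \textsc{No} claim when $\eta$ is small.
\end{IEEEproof}

Finally, suppose that an $\alpha$-efficient policy exists. Choose a rational $\delta>0$ with $\alpha^*+4\delta\le\min\{\alpha,1\}$, and apply Lemma~\ref{le:gap}. Simulate the policy with independent Bernoulli arrivals of common rate $(\alpha^*+2\delta)\lambda_0$. Put $\epsilon=\delta\lambda_0$ and $B=\pi(L,1/\epsilon)$, and let $Y_t$ be the observed time average of the total backlog over $t$ slots.

In the \textsc{Yes} case, $\lambda+\epsilon\one\in\alpha\Lambda$. By Markov's inequality, $Y_t\le100B$ with probability at least $0.99$.

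In the \textsc{No} case,
\[
\sum_rQ_r(s+1)\ge\sum_{i\le s}\sum_r(A_r(i)-b_r(i)).
\]
Each term of the outer sum has absolute value at most $R$ and conditional mean at least $R\epsilon$. Hence $Y_t$ is at least $R\epsilon(t-1)/2$ plus a weighted sum of martingale differences with variance at most $R^2t$. By Chebyshev's inequality, for some $t$ polynomial in $B$ and $1/\epsilon$, we have $Y_t>100B$ with probability at least $0.99$.

Comparing $Y_t$ with $100B$ thus distinguishes the two cases in randomized polynomial time, contrary to our assumptions.

\end{document}
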